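# Order-Optimal Integral Gains of Differentiators by Matching Noise and Disturbance Quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The estimation of the first $n-1$ derivatives of a noisy signal that starts at rest is considered, where the $n$-th derivative acts as a disturbance. Noise and disturbance are weighted by nondecreasing, nondegenerate penalties. Powers give the homogeneous $\mathcal L_p$-gain. The largest error penalty that a differentiator can guarantee is determined up to constants depending only on $n$. It is attained by an explicit causal differentiator, in general of unbounded memory, that depends on the penalties only through a monotone curve.

As a consequence, if the noise and disturbance amplitudes have positive quantile functions $A$ and $B$, the minimax mean $p$-th power error of the $k$-th derivative is of order $\int_0^1(A^{1-k/n}B^{k/n})^p$ for $p\ge n/k$. The curve is then the quantile–quantile plot of $B$ against $A$. If it has bounded log–log slope and the noise penalty grows fast enough, $n$ states suffice, with gains and constants depending only on $n$ and the slope bound. In contrast, three amplitude levels can make every homogeneous differentiator, of any degree and dimension, miss the minimax error by an arbitrarily large factor.

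## I. Introduction

Real-time differentiation is dominated by two designs, the linear high-gain observer [1] and Levant's discontinuous differentiator [2]. Both belong to the family of homogeneous differentiators [3], whose injection terms are powers of the output error. A user of this family has to select a degree $d$ and a gain scaling $L$.

This selection requires a performance measure. For hard bounds on noise and disturbance, Vasiljevic and Khalil [1] optimize the high-gain parameter, and Seeber and Haimovich [4] construct worst-case optimal exact differentiators of arbitrary order. Hard bounds, however, treat a rare peak like a permanent input. Integral measures, such as the homogeneous $\mathcal L_p$-gain of Zhang, Moreno and Reger [5], distinguish the two. Voß, Moreno and Reger [6] bound this gain for $p=2$ and continuous differentiators of dimension two, and show that some $L$ minimizes their bound. They point to the choice of $d$ and to arbitrary order as further steps.

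The goal of this article is to answer the question behind this tuning problem: which differentiator is best, if neither the differentiator nor the weighting of its inputs is restricted to powers? For signals that start at rest, we answer it for every order, up to constant factors.

1. For nondecreasing, nondegenerate input penalties, we identify the largest achievable error penalty and attain it causally (Theorems 1 and 2). No convexity or doubling condition is needed, and the constants depend only on the order. One differentiator serves all penalties that share a certain monotone curve.
2. If this curve has bounded log–log slope and the noise penalty satisfies a growth condition, a differentiator with $n$ states does the same (Theorem 3). Its gains and constants depend only on $n$ and the slope bound. Discontinuous injections are included.
3. For prescribed amplitude distributions and $p\ge n/k$, we obtain the order of the minimax $\mathcal L_p$-error in closed form (Theorem 4). The curve is the quantile–quantile plot of disturbance against noise. For the first derivative and $n=2$, the minimax mean-square error is of order $\int_0^1AB$.

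Selecting $d$ and $L$ thus amounts to fitting a straight line to a log–log plot. If the plot is bent, all homogeneous designs can fail by an arbitrarily large factor (Proposition 2).

The closest analytic results are the Gagliardo–Nirenberg inequalities in Orlicz spaces by Kałamajska and Pietruska-Pałuba [7] and in rearrangement-invariant spaces by Leśnik, Roskovec and Soudský [8]. They contain the same geometric mean of amplitudes and yield offline error bounds under norm constraints. They do not provide a causal estimator. Our construction combines the intersection of confidence intervals of Lepski [9] and Goldenshluger and Nemirovski [10] with majority fits in the spirit of Rousseeuw [11]. Its analysis uses a Vitali-type covering.

Injections beyond single powers appear in the bi-limit homogeneous designs of Andrieu, Praly and Astolfi [12] and Moreno [13], and, for first-order differentiation, in Seeber et al. [14]. These works concern convergence and stability. We adapt the recursive Lyapunov construction of [3], [12], [13], replacing homogeneous domination by estimates that are uniform in the nonlinearity.

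Section II fixes the setting. Section III shows the limitations of homogeneity and introduces penalties and matching curves. Section IV states the problem, together with the lower bound and the Lyapunov function. Section V establishes the optimal gains and gives examples. Section VI concludes.

## II. Preliminaries

### A. Signals and Differentiators

Fix $n\ge2$. The base signal $f:\mathbb R\to\mathbb R$ vanishes for $t\le0$, and $f^{(n-1)}$ is locally absolutely continuous. The *disturbance* is $\delta=f^{(n)}$. The *noise* $\nu$ is measurable and vanishes for $t<0$. The measurement is $y=f+\nu$.

A *differentiator* is any map that assigns measurable functions $\hat f_1,\dots,\hat f_{n-1}$ to $y$. Its errors are $e_k=\hat f_k-f^{(k)}$, where $1\le k\le n-1$ throughout. It is *causal* if its value at time $t$ depends only on $y$ up to time $t$. All lower bounds for general differentiators below also cover noncausal ones.

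Pairs of positive numbers are ordered componentwise, and we write
$$\langle\alpha,\beta\rangle_i=\alpha^{1-i/n}\beta^{i/n},\qquad 0\le i\le n.$$

### B. Homogeneous Differentiator and Homogeneous $\mathcal L_p$-Gain

Let $\lceil\sigma\rfloor^r=\operatorname{sign}(\sigma)|\sigma|^r$ and $r_i=1-(n-i)d$, where $-1\le d<1/(n-1)$. The differentiator of [3], [6] is
$$\dot x_i=x_{i+1}+l_iL^i\lceil y-x_1\rfloor^{r_{i+1}/r_1},\qquad i=1,\dots,n,\tag{1}$$
with $x_{n+1}=0$, $x(0)=0$ and $\hat f_k=x_{k+1}$. For $d>-1$, its homogeneous $\mathcal L_p$-gain is at most $\gamma$ if, for all inputs and all $T$,
$$\int_0^T|e_{n-1}|^p\,dt\le\gamma^p\int_0^T\big(|\nu|^{p/r_1}+|\delta|^{p/r_{n+1}}\big)dt.\tag{2}$$

**Definition 1 (Homogeneity, cf. [5]).** A differentiator is *homogeneous* if there are weights $r_\nu,r_\delta\ge0$, not both zero, with the following property. With $d=(r_\delta-r_\nu)/n$, the input $\lambda^{r_\nu}y(\lambda^dt)$ produces the outputs $\lambda^{r_\nu+kd}\hat f_k(\lambda^dt)$ for all $y$ and all $\lambda>0$.

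This includes every linear differentiator, and (1) with any gains. If (1) has several solutions, its solution set is invariant under these dilations, and lower bounds refer to the worst solution.

### C. Test Signals

**Lemma 1 (Bursts).** Let $\gamma_n=8^{-n}/n!$. For $\alpha,\beta>0$ and $q\in(0,1]$, there is a base signal $g$, supported on a bounded interval $[0,T_0]$, such that:

- $|g|\le\alpha$;
- $|g^{(n)}|\le\beta/q$, and $g^{(n)}\ne0$ on at most a fraction $q$ of the interval;
- $g^{(k)}\ge\gamma_n\langle\alpha,\beta\rangle_k$ on a fraction $1/(2n+2)$ of the interval.

*Proof.* Let $G$ be $2^{-n}$ times the convolution of $q^{-1}\mathbf 1_{[0,q)}$ with $n$ copies of $\mathbf 1_{[0,1)}$. Then $|G|\le1$, its support lies in $[0,n+1]$, and
$$G^{(n)}=\frac1{2^nq}\sum_{i=0}^n(-1)^i\binom ni\mathbf 1_{[i,i+q)}.$$
For $t\in[\frac12,1]$,
$$G^{(k)}(t)\ge\frac1{2^nq}\int_0^{\min\{q,1/4\}}\frac{(t-t')^{n-1-k}}{(n-1-k)!}\,dt'\ge\gamma_n.$$
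Take $g(t)=\alpha G(t/h)$ with $h=(\alpha/\beta)^{1/n}$ and $T_0=(n+1)h$. ∎

A *train* with amplitudes $(\alpha,\beta)$ consists of finitely many such bursts placed back to back. It has the same three properties. Unless stated otherwise, $q=1$.

## III. Homogeneity versus Amplitude Distributions

### A. Amplitude Distributions

**Definition 2 (Quantile bounds).** Let $A,B:(0,1]\to(0,\infty)$ be nonincreasing. The inputs *obey* $(A,B)$ on $[0,T]$ if
$$\operatorname{meas}\{t\in[0,T]:|\nu(t)|>x\}\le T\operatorname{meas}\{s:A(s)>x\}\qquad\text{for all }x\ge0,$$
and the same holds for $\delta$ and $B$.

Thus $|\nu|$ exceeds $A(s)$ during at most a fraction $s$ of the time. Nothing is assumed about when this happens. Constant $A$ and $B$ give the usual hard bounds. For $p\ge1$, put
$$\mathcal E_T=\sup\frac1T\int_0^T|e_k|^p\,dt,\qquad \mathcal J=\int_0^1\langle A(s),B(s)\rangle_k^p\,ds,\tag{3}$$
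where the supremum is over inputs obeying $(A,B)$ on $[0,T]$. Theorem 4 will show that $\mathcal J$ is the best achievable order of $\mathcal E_T$ for $p\ge n/k$.

### B. Limitations of Homogeneous Differentiators

Feed a train $y$ with amplitudes $(\alpha,\beta)$ into a differentiator. Let $\|\cdot\|$ be the $\mathcal L_p$-norm for normalized Lebesgue measure on the duration of the train, and put $\tilde\gamma_n=\gamma_n/(4n+4)$. Lemma 1 gives $\|y^{(k)}\|\ge2\tilde\gamma_n\langle\alpha,\beta\rangle_k$. Hence
$$\|\hat f_k\|\ge\tilde\gamma_n\langle\alpha,\beta\rangle_k\qquad\text{or}\qquad\|\hat f_k-y^{(k)}\|\ge\tilde\gamma_n\langle\alpha,\beta\rangle_k.\tag{4}$$
The first norm is the error if $y$ is pure noise. The second is the error if $y$ is a noise-free signal.

**Proposition 1 (Unordered bounds are incompatible).** Consider two pairs of hard bounds $(A,B)\equiv(N,D)$ and $(A,B)\equiv(N',D')$, where $N\ge RN'$ and $D'\ge RD$ for some $R>1$. Every differentiator satisfies
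$$\limsup_{T\to\infty}\mathcal E_T\ge(\tilde\gamma_nR^{1/n})^p\,\mathcal J$$
for at least one of the two pairs.

*Proof.* Apply (4) to arbitrarily long trains with amplitudes $(N,D')$. They are admissible as noise for the first pair and as signals for the second. Moreover, $\langle N,D'\rangle_k$ is at least $R^{1/n}$ times each of $\langle N,D\rangle_k$ and $\langle N',D'\rangle_k$. ∎

So the amplitude pairs that one differentiator serves well are, up to constants, totally ordered. Homogeneity restricts them further.

**Proposition 2 (Three amplitude levels).** For $R>1$, let
$$(\alpha_1,\beta_1)=(1,1),\qquad(\alpha_2,\beta_2)=(R^3,R),\qquad(\alpha_3,\beta_3)=(R^4,R^4).$$
Put $s_j=\langle\alpha_j,\beta_j\rangle_k^{-p}$ and $s_4=0$, and let $(A,B)=(\alpha_j,\beta_j)$ on $(s_{j+1},s_j]$. Then $\mathcal J\le3$, but every homogeneous differentiator satisfies
$$\limsup_{T\to\infty}\mathcal E_T\ge(\tilde\gamma_nR^{1/n})^p.$$

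*Proof.* Each level contributes at most one to $\mathcal J$. A dilation maps a train with amplitudes $(\alpha,\beta)$ to one with amplitudes $(\lambda^{r_\nu}\alpha,\lambda^{r_\delta}\beta)$. It preserves each alternative in (4).

If $r_\delta\le r_\nu$, then $(R^5,R^4)$ can be dilated to $(R^3,\beta)$ with $\beta\ge R^2$. If $r_\delta>r_\nu$, then $(R^3,R^2)$ can be dilated to $(\alpha,1)$ with $\alpha\ge R$. In both cases a dilation relates two trains with amplitudes
$$(\alpha_2,\beta),\quad\beta\ge R\beta_2,\qquad\text{and}\qquad(\alpha,\beta_j),\quad\alpha\ge R\alpha_j,$$
for some $j\in\{1,3\}$.

If the first alternative of (4) holds, use the first train as noise, and choose $T$ so that it occupies the fraction $s_2$ of $[0,T]$. Otherwise use the second train as the signal, occupying the fraction $s_j$. These inputs obey $(A,B)$, and they give $\mathcal E_T\ge(\tilde\gamma_nR^{1/n})^p$. The trains can be arbitrarily long. ∎

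### C. Penalties and Matching Curves

We now replace the powers in (2) by general functions.

**Definition 3 (Penalties).** Let $\Phi,\Psi:[0,\infty)\to[0,\infty]$ be nondecreasing, with $\Phi(0)=\Psi(0)=0$. For $u>0$ put
$$a(u)=\sup\{x\ge0:\Phi(x)\le u\},\qquad b(u)=\sup_{x\ge0}\,x\min\{1,u/\Psi(x)\},$$
where $u/0=\infty$ and $u/\infty=0$. The pair $(\Phi,\Psi)$ is *nondegenerate* if $a$ and $b$ are positive and finite.

Here $a(u)$ is the largest noise amplitude of cost $u$, and $b(u)$ is the largest mean disturbance of mean cost $u$. Nondegeneracy means that $\Phi(0+)=0$, that $\Phi(x)\to\infty$, that $\Psi$ is finite at some positive point, and that $\liminf_{x\to\infty}\Psi(x)/x>0$.

The functions $a$ and $b$ are nondecreasing, and $b(u)/u$ is nonincreasing. Moreover,
$$x>a(u)\ \Rightarrow\ \Phi(x)>u,\qquad\qquad x\le b(u)\big(1+\Psi(x)/u\big).\tag{5}$$
For $0\le i\le n$ define
$$a_i(u)=\langle a(u),b(u)\rangle_i,\qquad\Lambda_i(x)=\inf\{u>0:a_i(u)\ge x\},\tag{6}$$
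with $\inf\emptyset=\infty$. For the powers in (2) with $p\ge r_{n+1}$, this gives $\Lambda_k(x)=x^{p/r_{k+1}}$.

**Definition 4 (Matching curve).** A *matching curve* is a set $\Gamma=\{(\alpha(\tau),\beta(\tau)):\tau\in\mathbb R\}$, where $\alpha,\beta$ are positive and nondecreasing and $\alpha(\tau)\beta(\tau)=2^\tau$. A nondegenerate pair of penalties *belongs to* $\Gamma$ if $(a(u),b(u))\in\Gamma$ for all $u>0$.

Equivalently, $\log_2\alpha$ is a nondecreasing 1-Lipschitz function of $\tau$. Horizontal and vertical lines are allowed.

Every nonempty totally ordered subset of $(0,\infty)^2$ lies on a matching curve. Indeed, on such a set $\log_2\alpha$ is a nondecreasing 1-Lipschitz function of $\log_2(\alpha\beta)$. Extend it by continuity, by linear interpolation across gaps, and with slope $1/2$ beyond the ends. In particular, every nondegenerate pair belongs to some matching curve.

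## IV. Problem Statement

Given nondegenerate penalties, write
$$m(t)=\Phi(|\nu(t)|)+\Psi(|\delta(t)|).$$
We seek the largest nondecreasing $\Lambda:[0,\infty)\to[0,\infty]$ for which some differentiator and some finite $C_0$ satisfy
$$\int_0^T\Lambda(|e_k|)\,dt\le\int_0^Tm\,dt+C_0\qquad\text{for all }f,\ \nu,\ T.\tag{7}$$

### A. Lower Bound

**Theorem 1 (Limit of performance).** If any differentiator satisfies (7) for nondegenerate penalties, then
$$\Lambda(\gamma_nx/2)\le8(n+1)\Lambda_k(x)\qquad\text{for all }x\ge0.$$

*Proof.* Fix $u>0$ and put $\alpha=a(u)/2$, so that $\Phi(\alpha)\le u$. Choose $\xi>0$ such that $q=\min\{1,u/\Psi(\xi)\}$ satisfies $\beta:=q\xi\ge b(u)/2$. Let $g$ be a train with these parameters and duration $T$.

The two inputs $f=\pm g$, $\nu=-f$ both give $y=0$. Each has cost at most $T(\Phi(\alpha)+q\Psi(\xi))\le2uT$. At every time, one of the two errors has modulus at least $|g^{(k)}|$. Adding the two instances of (7) gives
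$$\frac{T}{2n+2}\,\Lambda\big(\gamma_na_k(u)/2\big)\le4uT+2C_0.$$
Letting $T\to\infty$ yields $\Lambda(\gamma_na_k(u)/2)\le8(n+1)u$. Finally, $a_k(u)\ge x$ for every $u>\Lambda_k(x)$. ∎

### B. Matched Injections and Their Lyapunov Function

The finite-dimensional design applies to the following curves.

**Assumption 1 (Bounded slope).** The matching curve is the graph of a nondecreasing function $Q:(0,\infty)\to(0,\infty)$ such that $Q(x)/x^P$ is nonincreasing for some $P\ge1$.

Define
$$\varphi_i(\sigma)=\operatorname{sign}(\sigma)\,|\sigma|^{1-i/n}Q(|\sigma|)^{i/n},\qquad0\le i\le n,$$
with $\varphi_i(0)=0$ for $i<n$ and the set value $\varphi_n(0)=[-Q(0+),Q(0+)]$. The *matched differentiator* is
$$\dot x_i=x_{i+1}+l_i\varphi_i(y-x_1),\qquad i=1,\dots,n,\tag{8}$$
with $x_{n+1}=0$, $x(0)=0$ and $\hat f_k=x_{k+1}$. Its last equation is a differential inclusion if $Q(0+)>0$. The choice $Q(x)=L^nx^{r_{n+1}/r_1}$ gives (1).

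In the analysis of (8), the letters $c$ and $C$ denote positive constants depending only on $n$ and $P$. For $x>0$ and $\lambda\ge1$,
$$\lambda^{1-i/n}\le\varphi_i(\lambda x)/\varphi_i(x)\le\lambda^P.\tag{9}$$
In particular, $\varphi_0,\dots,\varphi_{n-1}$ are increasing homeomorphisms of $\mathbb R$.

**Lemma 2 (Uniform moduli).** Under Assumption 1, let $0\le i<n$, $M>0$, $|w|,|w'|\le2M$ and $\Delta=|w-w'|/M$. Then
$$c\Delta^P\le|\varphi_i(w)-\varphi_i(w')|/\varphi_i(M)\le C\Delta^{1/n}.$$

*Proof.* Only (9) is used, so we may normalize $M=\varphi_i(M)=1$. For $0\le w'<w\le2$, (9) implies
$$\frac1n\Big(1-\frac{w'}w\Big)\le1-\frac{\varphi_i(w')}{\varphi_i(w)}\le P\Big(1-\frac{w'}w\Big),\qquad (w/2)^P\le\varphi_i(w)\le2^Pw^{1/n}.$$
Multiply these bounds and use $w\ge\Delta$. The other cases follow by oddness and by splitting the interval at zero. ∎

For $z\in\mathbb R^n$ put $w_i=\varphi_{i-1}^{-1}(z_i)$ and $M=\max_i|w_i|$. Define
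$$H(x)=x^{2P}\big(x/Q(x)\big)^{1/n}=x^{2P}\varphi_{i-1}(x)/\varphi_i(x),\qquad H(0)=0.$$
Since $H(\lambda x)\ge\lambda H(x)$ for $\lambda\ge1$, this is an increasing homeomorphism of $[0,\infty)$. For positive $\kappa_i$, consider the vector field
$$F_i(z,\sigma)=\kappa_i\big(z_{i+1}-\varphi_i(\sigma)\big),\qquad z_{n+1}=0.$$

**Lemma 3 (Lyapunov function).** There are $\kappa_1,\dots,\kappa_n,\eta>0$ and $\varepsilon\in(0,\frac12]$, depending only on $n$ and $P$, with the following property. For every $Q$ satisfying Assumption 1 there is a $C^1$ function $V$ with $V(0)=0$ and $\nabla V(0)=0$ such that, for $z\ne0$,

- (i) $cH(M)\le V(z)\le CH(M)$;
- (ii) $|\partial V/\partial z_i|\le CM^{2P}/\varphi_i(M)$;
- (iii) $\nabla V\cdot F(z,\sigma)\le-\eta M^{2P}$ whenever $|\sigma-z_1|\le\varepsilon M$.

*Proof.* **Construction.** For $1\le i<n$ let $\rho_i(\zeta)=|\varphi_i^{-1}(\zeta)|^{2P}/\zeta^2$. By (9), it is nondecreasing in $|\zeta|$, so it extends continuously to zero. Put $g_i(\zeta)=\int_0^\zeta\rho_i$ and $\psi_i=\varphi_i\circ\varphi_{i-1}^{-1}$. Let $\chi(w)=\lceil w\rfloor^{2P}/Q(|w|)$, which is continuous with $\chi(0)=0$. Define $V=V_1+\dots+V_n$ by
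$$V_i=\int_{\psi_i^{-1}(z_{i+1})}^{z_i}\big[g_i(\psi_i(\xi))-g_i(z_{i+1})\big]d\xi\quad(i<n),\qquad V_n=\int_0^{z_n}\chi\big(\varphi_{n-1}^{-1}(\xi)\big)d\xi.$$
All terms are nonnegative. For $i<n$, integration by parts gives
$$V_i=\int_0^{z_i}g_i\circ\psi_i\;-\;z_ig_i(z_{i+1})\;+\int_0^{z_{i+1}}\psi_i^{-1}\rho_i.$$
Hence $V_i$ is $C^1$, with partial derivatives
$$X_i:=\frac{\partial V_i}{\partial z_i}=\int_{\varphi_i(w_{i+1})}^{\varphi_i(w_i)}\rho_i,\qquad Y_i:=\frac{\partial V_i}{\partial z_{i+1}}=\big(\varphi_{i-1}(w_{i+1})-\varphi_{i-1}(w_i)\big)\rho_i(z_{i+1}).$$

Let $S>0$ bound $|w_i|$ and $|w_{i+1}|$, and put $\Delta=|w_i-w_{i+1}|/S$. Then $X_i$ has the sign of $w_i-w_{i+1}$, and
$$c\Delta^{3P}\frac{S^{2P}}{\varphi_i(S)}\le|X_i|\le\frac{2S^{2P}}{\varphi_i(S)},\qquad|Y_i|\le C\Delta^{1/n}\frac{S^{2P}}{\varphi_{i+1}(S)}.\tag{10}$$
The upper bounds follow from the monotonicity of $\rho_i$, Lemma 2 and $\varphi_i^2=\varphi_{i-1}\varphi_{i+1}$. For the lower bound, take the quarter of the interval between $w_i$ and $w_{i+1}$ that is adjacent to an endpoint of largest modulus. There $|w|\ge\Delta S/4$, so $\rho_i(\varphi_i(w))\ge(\Delta S/4)^{2P}/\varphi_i(S)^2$. By Lemma 2, the image of this quarter under $\varphi_i$ has length at least $c\Delta^P\varphi_i(S)$.

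**Properties (i) and (ii).** Property (ii) and the upper bound in (i) follow from (10) with $S=M$ and from $|\chi(w_n)|\le M^{2P}/Q(M)$.

For the lower bound, set $w_{n+1}=0$. Some $i\le n$ satisfies $|w_i-w_{i+1}|\ge M/n$. In the integral defining $V_i$, keep only the points $\xi=\varphi_{i-1}(w)$ with $w$ between $(w_i+w_{i+1})/2$ and $w_i$. There the integrand has modulus at least $cM^{2P}/\varphi_i(M)$, by (10) if $i<n$ and by the definition of $\chi$ if $i=n$. These points form an interval of length at least $c\varphi_{i-1}(M)$. Hence $V_i\ge cH(M)$.

**Property (iii).** Let $M_i=\max_{j\ge i}|w_j|$, and let $W_i$ be the derivative of $V_i+\dots+V_n$ along $F(\cdot,\sigma)$. By backward induction, we choose $\kappa_i,\eta_i>0$ and $\varepsilon_i\in(0,\frac12]$, depending only on $n$ and $P$, such that
$$|\sigma-w_i|\le\varepsilon_iM_i\quad\Rightarrow\quad W_i\le-\eta_iM_i^{2P}.\tag{11}$$
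This is trivial where $M_i=0$. For $i=n$, (9) shows that it holds with $\kappa_n=1$, $\varepsilon_n=\frac12$ and $\eta_n=2^{-P}$.

Assume (11) for $i+1$. Let $S=M_i>0$, let $\Delta$ be as in (10), and suppose $|\sigma-w_i|\le\varepsilon_iS$. Write
$$W_i=\kappa_iX_i\big(\varphi_i(w_{i+1})-\varphi_i(\sigma)\big)+U,\qquad U=Y_iF_{i+1}+W_{i+1}.$$
By (9), (10) and Lemma 2,
$$X_i\big(\varphi_i(w_{i+1})-\varphi_i(\sigma)\big)\le\big(-c\Delta^{4P}+C\varepsilon_i^{1/n}\big)S^{2P},$$
$$|Y_iF_{i+1}|\le C\Delta^{1/n}S^{2P},\qquad|U|\le CS^{2P}.$$
These constants do not depend on $\kappa_i$ or $\varepsilon_i$.

Put $\eta'=2^{-2P-1}\eta_{i+1}$. Choose $\Delta_0\in(0,\varepsilon_{i+1}/4]$ with $C\Delta_0^{1/n}\le\eta'$, and require $\varepsilon_i\le\Delta_0$. If $\Delta\le\Delta_0$, then $M_{i+1}\ge S/2$ and
$$|\sigma-w_{i+1}|\le2\Delta_0S\le\varepsilon_{i+1}M_{i+1}.$$
The induction hypothesis then gives $W_{i+1}\le-2\eta'S^{2P}$, and so $U\le-\eta'S^{2P}$. To cover the case $\Delta>\Delta_0$, choose $\kappa_i$ with $\kappa_ic\Delta_0^{4P}\ge C+\eta'$. In both cases,
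$$W_i\le\big(-\eta'+\kappa_iC\varepsilon_i^{1/n}\big)S^{2P}.$$
A sufficiently small $\varepsilon_i$ gives (11) with $\eta_i=\eta'/2$. Since $w_1=z_1$, the case $i=1$ is (iii). ∎

## V. Order-Optimal Gains of the Differentiators

### A. Arbitrary Matching Curves

Let $\Gamma$ be any matching curve. For $j\in\mathbb Z$ put
$$(\alpha_j,\beta_j)=(\alpha(j),\beta(j)),\qquad h_j=(\alpha_j/\beta_j)^{1/n},\qquad I_j(t)=[t-h_j,t].$$
The window lengths $h_j$ need not be monotone in $j$. Let $\mathcal P_j(t)$ be the set of polynomials $\pi$ of degree less than $n$ with
$$\operatorname{meas}\{t'\in I_j(t):|y(t')-\pi(t')|<4\alpha_j\}>\tfrac23h_j.$$
Let $\underline\pi_j(t)$ and $\overline\pi_j(t)$ be the infimum and supremum of $\pi^{(k)}(t)$ over $\mathcal P_j(t)$, with $\sup\emptyset=-\infty$. The differentiator $\mathcal D_\Gamma$ is
$$\hat f_k(t)=\sup_{j\in\mathbb Z}\ \min\Big\{\underline\pi_j(t),\ \inf_{i>j}\overline\pi_i(t)\Big\},\tag{12}$$
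where an infinite value is replaced by zero.

This map is causal. By Fatou's lemma, $\mathcal P_j(t)$ is open, so it suffices to use polynomials with rational Taylor coefficients at $t$. This shows that $\hat f_k$ is measurable.

**Theorem 2 (Order-optimal gain).** There is a constant $K_n$, depending only on $n$, such that for every matching curve $\Gamma$ and every nondegenerate pair of penalties belonging to it, $\mathcal D_\Gamma$ satisfies
$$\int_0^T\Lambda_k\big(|e_k|/K_n\big)\,dt\le20\int_0^Tm\,dt$$
for all $f$, $\nu$, $T$ and $k$.

*Proof.* Assume $\int_0^Tm<\infty$, and consider $t\in[0,T]$. Call the window $I_j(t)$ *valid* if
$$\operatorname{meas}\{t'\in I_j(t):|\nu(t')|>\alpha_j\}\le h_j/4\qquad\text{and}\qquad\int_{I_j(t)}|\delta|\le2\beta_jh_j.$$

**Step 1: Valid windows bound the error.** On a valid window, the Taylor polynomial of $f$ at $t$ of degree $n-1$ differs from $f$ by at most $h_j^{n-1}\int_{I_j(t)}|\delta|\le2\alpha_j$. It therefore belongs to $\mathcal P_j(t)$, so
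$$\underline\pi_j(t)\le f^{(k)}(t)\le\overline\pi_j(t).$$

Any two members of $\mathcal P_j(t)$ differ by less than $8\alpha_j$ on a subset of the window of measure greater than $h_j/3$. This subset contains $n$ points at mutual distances at least $h_j/(6n)$. Lagrange interpolation at these points gives a constant $K_n$ with
$$\overline\pi_j(t)-\underline\pi_j(t)\le\tfrac12K_n\alpha_jh_j^{-k}=\tfrac12K_n\langle\alpha_j,\beta_j\rangle_k.$$

Suppose $I_i(t)$ is valid for all $i\ge j$. In the supremum (12), the term with index $j$ equals $\underline\pi_j(t)$. Terms with larger index are at most $f^{(k)}(t)$, and terms with smaller index are at most $\overline\pi_j(t)$. Thus $\hat f_k(t)\in[\underline\pi_j(t),\overline\pi_j(t)]$, and
$$|e_k(t)|\le\tfrac12K_n\langle\alpha_j,\beta_j\rangle_k.\tag{13}$$

**Step 2: Invalid windows carry cost.** Define the nondecreasing sequence
$$u_j=\inf\{u>0:(a(u),b(u))\ge(\alpha_j,\beta_j)\}\in[0,\infty].$$
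Then $\Lambda_k(\langle\alpha_j,\beta_j\rangle_k)\le u_j$.

Let $\bar m$ be the mean of $m$ over $I_j(t)$, and let $u>4\bar m$. If $(a(u),b(u))\le(\alpha_j,\beta_j)$, then (5) shows that the window is valid. Since $\Gamma$ is totally ordered, an invalid window forces the reverse inequality for every such $u$. Therefore
$$u_jh_j\le4\int_{I_j(t)}m\qquad\text{for every invalid window.}\tag{14}$$

**Step 3: Comparison of scales.** Let $j\le i$ and $0<u_j\le u_i<\infty$. For $0<u<u_j$ and $u'>u_i$, the total order gives $b(u)\le\beta_j$ and $b(u')\ge\beta_i$. Since $b(u')/b(u)\le u'/u$ and $\alpha_j\le\alpha_i$, we obtain
$$\frac{\beta_i}{\beta_j}\le\frac{u_i}{u_j},\qquad h_j^n\le\frac{u_i}{u_j}h_i^n.\tag{15}$$

Choose $j_0$ with $2^{j_0}>a(1)b(1)$, so that $u_{j_0}\ge1$. For $i\ge j_0$, either $u_i=\infty$ or (15) applies. In both cases
$$u_ih_i\ge\alpha_i^{1/n}\beta_i^{1-1/n}/\beta_{j_0},$$
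and the right side tends to infinity with $i$. By (14), the indices of invalid windows are bounded above, uniformly for $t\in[0,T]$.

If all windows at $t$ are valid, letting $j\to-\infty$ in (13) gives $e_k(t)=0$. Otherwise let $j(t)$ be the largest invalid index. Consecutive values of $\langle\alpha_j,\beta_j\rangle_k$ differ by a factor of at most two. Hence (13), with $j=j(t)+1$, gives
$$\Lambda_k\big(|e_k(t)|/K_n\big)\le u_{j(t)}.\tag{16}$$

**Step 4: Covering.** Go through the indices in decreasing order, starting from an upper bound for the invalid ones. At each index, select a maximal family of invalid windows with right endpoints in $[0,T]$ that are disjoint from each other and from all windows selected before. Each such family is finite. Every invalid window meets a selected window of equal or larger index.

Let $j=j(t)$ with $u_j>0$, and let $I$ be a selected window of index $i\ge j$ that meets $I_j(t)$. Then $\operatorname{dist}(t,I)\le h_j$, so (15) yields
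$$u_j\le u_i\min\Big\{1,\Big(\frac{h_i}{\operatorname{dist}(t,I)}\Big)^n\Big\}.$$
By (14), the integral of the right side over $t\in\mathbb R$ is
$$\Big(3+\frac2{n-1}\Big)u_ih_i\le20\int_Im.$$
The selected windows are disjoint subsets of $(-\infty,T]$, and $m$ vanishes for $t<0$. Summing over them and using (16) proves the theorem. ∎

Theorems 1 and 2 solve (7): the optimal error penalty is $\Lambda_k$, up to factors depending only on $n$ in its argument and its value.

### B. Realization with $n$ States

**Theorem 3 (Gain of the matched differentiator).** For every $P\ge1$ there are gains $l_1,\dots,l_n>0$ and a constant $K$, depending only on $n$ and $P$, with the following property. Let $Q$ satisfy Assumption 1. Let the penalties be nondegenerate, with $b=Q\circ a$, and suppose that
$$a_1(u)/u\ \text{ is nonincreasing.}\tag{17}$$
If $\int_0^Tm<\infty$, then solutions of (8) exist on $[0,T]$, and each of them satisfies
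$$\int_0^T\Lambda_k\big(|e_k|/K\big)\,dt\le K\int_0^Tm\,dt.$$

Since $a_1=\varphi_1\circ a$, condition (17) asks the noise penalty to grow at least as fast as the first injection term.

*Proof.* **Error dynamics.** Take the $\kappa_i$ from Lemma 3, and put $l_0=1$ and $l_i=L^i\kappa_1\cdots\kappa_i$. The scaled errors $z_i=(f^{(i-1)}-x_i)/l_{i-1}$ satisfy $z(0)=0$ and
$$\dot z=LF(z,z_1+\nu)+(0,\dots,0,\delta/l_{n-1})^\top.$$

If $|\nu|\le\varepsilon M$, Lemma 3(iii) applies. Otherwise both $M$ and $|z_1+\nu|$ are at most $C|\nu|$, so $|F_i|$ and $\varphi_i(M)$ are at most $C\varphi_i(|\nu|)$. We use Lemma 3(ii) and fix $L$ sufficiently large, depending only on $n$ and $P$. For $M>0$, this gives
$$\dot V\le L\eta M^{2P}\Big[-1+\frac{|\delta|}{2Q(M)}+C\,\mathbf 1_{\{|\nu|>\varepsilon M\}}\sum_{i=1}^n\frac{\varphi_i(|\nu|)}{\varphi_i(M)}\Big].\tag{18}$$

**Existence.** For $1\le i\le n$, the function $a_i=\varphi_i\circ a$ is a weighted geometric mean of $a_1$ and $b$. Hence $a_i(u)/u$ is nonincreasing. It follows that
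$$\varphi_i(|\nu|)\le a_i(1)\big(1+\Phi(|\nu|)\big),$$
which is integrable on $[0,T]$.

The right side of (8) is thus integrably bounded on bounded sets of states. It is measurable in time and upper semicontinuous in the state, with nonempty compact convex values. Such inclusions have local solutions, which continue as long as they remain bounded [15].

We have $M^{2P}/\varphi_i(M)=H(M)/\varphi_{i-1}(M)$. So, for $M\ge1$, (18) bounds $\dot V$ by an integrable function times $V$. Gronwall's inequality excludes a finite escape time.

**Storage function.** By Lemma 3(i) and the growth of $H$, a fixed multiple $\tilde M$ of $H^{-1}(V)$ satisfies $cM\le\tilde M\le\varepsilon M$. For a truncation level $\ell\ge1$ put
$$u(t)=\min\{\ell,\Lambda_0(\tilde M)\}\,\mathbf 1_{\{\tilde M\ge1/\ell\}}.$$
Consider a time at which $m$ is finite and $u>0$, and let $0<u'<u$. Then $a(u')<\tilde M\le\varepsilon M$. By (5),
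$$|\delta|\le Q(M)\big(1+\Psi(|\delta|)/u'\big).$$
If $|\nu|>\varepsilon M$, then $v:=\Phi(|\nu|)>u'$ and $|\nu|\le a(v)$. Therefore
$$\varphi_i(|\nu|)\le a_i(v)\le\frac v{u'}\,a_i(u')\le\frac v{u'}\,\varphi_i(M).$$
Insert both estimates into (18), let $u'\uparrow u$, and use $1\le M/\tilde M\le C$. This gives the dissipation inequality
$$\frac{u}{\tilde M^{2P}}\,\dot V\le-cu+Cm.\tag{19}$$
It also holds where $u=0$, with the left side read as zero.

The left side of (19) has the form $\omega(V)\dot V$, where $\omega$ is a bounded nonnegative Borel function. Its integral over $[0,T]$ is $\int_0^{V(z(T))}\omega\ge0$. Hence $\int_0^Tu\le C\int_0^Tm$. Letting $\ell\to\infty$ gives
$$\int_0^T\Lambda_0(\tilde M)\,dt\le C\int_0^Tm\,dt.$$
Finally, $|e_k|\le l_k\varphi_k(M)\le C\varphi_k(\tilde M)$ and $\Lambda_k(\varphi_k(\tilde M))\le\Lambda_0(\tilde M)$. ∎

### C. Minimax Error for Given Amplitude Distributions

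The quantile–quantile plot $\{(A(s),B(s)):0<s\le1\}$ is totally ordered, so it lies on a matching curve.

**Theorem 4 (Quantile matching).** Let $A,B$ be as in Definition 2, let $p\ge n/k$, and recall (3).

(a) Every differentiator satisfies
$$\liminf_{T\to\infty}\mathcal E_T\ge\frac{\gamma_n^p}{4n+4}\,\mathcal J.$$

(b) If $\Gamma$ contains the quantile–quantile plot, then $\mathcal D_\Gamma$ satisfies $\mathcal E_T\le40K_n^p\mathcal J$ for all $T$.

(c) Suppose that $B=Q\circ A$ with $Q$ as in Assumption 1, that $\mathcal J<\infty$, and that also $p\ge(n-1)/(n-k)$. Then (8), with the gains of Theorem 3, satisfies $\mathcal E_T\le2K^{p+1}\mathcal J$ for all $T$.

*Proof.* Write $w(s)=\langle A(s),B(s)\rangle_k^p$.

(a) Take disjoint subintervals of $[0,T]$ of lengths $2^{-j-1}T$, for $j=0,\dots,j_1$. Fill the $j$-th with as many bursts of amplitudes $(A(2^{-j}),B(2^{-j}))$ as fit, and call the result $g$.

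The intervals with index at least $j$ have total length at most $2^{-j}T$. Hence the inputs $f=\pm g$, $\nu=-f$ obey $(A,B)$. Both give $y=0$, so convexity implies $\mathcal E_T\ge T^{-1}\int_0^T|g^{(k)}|^p$. By Lemma 1,
$$\liminf_{T\to\infty}\mathcal E_T\ge\frac{\gamma_n^p}{2n+2}\sum_{j=0}^{j_1}2^{-j-1}w(2^{-j}).$$
Since $w$ is nonincreasing, the limit of the sum as $j_1\to\infty$ is at least $\mathcal J/2$.

(b) Along $\Gamma$, the quantity $u=\langle\alpha,\beta\rangle_k^p$ increases continuously and strictly from $0$ to $\infty$. Denote the point with parameter $u$ by $(a(u),b(u))$. Then
$$b(u)/u=a(u)^{-p(1-k/n)}\,b(u)^{1-pk/n}$$
is nonincreasing, because $p\ge n/k$. Define
$$\Phi(x)=\inf\{u>0:a(u)\ge x\},\qquad\Psi(x)=\inf\{u>0:b(u)\ge x\}.$$

By continuity, $\Phi(x)\le u$ exactly when $x\le a(u)$, and likewise for $\Psi$ and $b$. If $u<\Psi(x)<\infty$, then $x\le b(\Psi(x))\le b(u)\Psi(x)/u$. Thus $a$ and $b$ are the functions that Definition 3 assigns to these penalties, and $\Lambda_k(x)=x^p$.

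The point $(A(s),B(s))$ has parameter $w(s)$, so $\Phi(A(s))\le w(s)$ and $\Psi(B(s))\le w(s)$. For inputs obeying $(A,B)$, the layer-cake formula gives $\int_0^Tm\le2T\mathcal J$. Now apply Theorem 2.

(c) Use the same penalties on the graph of $Q$. In
$$a_1(u)/u=a(u)^{(n-1-p(n-k))/n}\,b(u)^{(1-pk)/n},$$
both exponents are nonpositive. Hence (17) holds, and Theorem 3 applies. ∎

For the mean-square error of the highest derivative, that is $p=2$ and $k=n-1$, parts (a) and (b) hold for every $n$. The exponent condition in (c) holds for $n\le3$.

### D. Examples

**Three levels revisited.** Take $n=p=2$ in Proposition 2. Every homogeneous differentiator has worst-case mean-square error at least $\tilde\gamma_2^2R$ on arbitrarily long horizons. Now let
$$Q(x)=\begin{cases}x^{1/3},&1\le x\le R^3,\\ x^3/R^8,&R^3\le x\le R^4,\\ x,&\text{otherwise.}\end{cases}$$
Then $B=Q\circ A$ and $P=3$. The two-state differentiator (8) has mean-square error at most $6K^3$, independently of $R$.

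**Choice of degree and scaling.** Suppose $B=L^nA^{r_{n+1}/r_1}$. Then (8) is the homogeneous differentiator (1), and it is order-optimal under the conditions of Theorem 4(c). The log–log slope of the quantile–quantile plot determines $d$, and its intercept determines $L$.

**A discontinuous differentiator with unbounded disturbances.** Let $n=2$ and $Q(x)=D+x$ with $D>0$. With $\sigma=y-x_1$, (8) reads
$$\dot x_1=x_2+l_1\operatorname{sign}(\sigma)\sqrt{|\sigma|(D+|\sigma|)},\qquad\dot x_2=l_2\big(D\operatorname{sign}\sigma+\sigma\big).$$
The penalties $\Phi(x)=x(D+x)$ and $\Psi(x)=x(x-D)_+$ give $b=Q\circ a$ and $a_1(u)=\sqrt u$. Theorem 3 with $P=1$ yields
$$\int_0^Te_1^2\,dt\le K^3\int_0^T\Big[|\nu|(D+|\nu|)+|\delta|\,(|\delta|-D)_+\Big]dt,$$
with gains and $K$ independent of $D$. This differentiator is exact for $\nu=0$ and $|\delta|\le D$, and it has a finite gain from any excess disturbance.

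**One known bound.** If $\Psi$ is zero on $[0,D]$ and infinite beyond, then $b\equiv D$. A single horizontal matching curve therefore serves all nondegenerate noise penalties. Likewise, a known noise bound $N$ gives a vertical curve that serves all nondegenerate disturbance penalties. For $n=2$ and $\Psi(x)=Nx$, Theorem 2 gives
$$\int_0^Te_1^2\,dt\le20K_2^2N\int_0^T|\delta|\,dt\qquad\text{whenever }|\nu|\le N.\tag{20}$$

**Remark 1 (A restriction on the curve is needed).** No system $\dot x=\mathcal F(x,y)$, $\hat f_1=\mathcal H(x,y)$ with finitely many states, a fixed initial state and locally bounded $\mathcal F,\mathcal H$ satisfies (20) with any constant. To see this, take $\nu=0$ and $\delta=v^2\mathbf 1_{[0,1/v]}$, and fix $R>1$. On $[0,R/v]$ we have $|y|\le R$, so state and output remain bounded there as $v\to\infty$. Hence
$$\int_0^{R/v}e_1^2\,dt\ge(R-1)\,v\,(1-o(1)),\qquad\text{while}\qquad\int_0^{R/v}|\delta|\,dt=v.$$
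Since $R$ is arbitrary, no constant suffices.

## VI. Conclusions

For signals starting at rest, we have determined the best error penalty for all nondegenerate monotone input penalties, up to constants depending only on the order. One causal differentiator attains it for all penalties on a given matching curve. For prescribed amplitude distributions and $p\ge n/k$, this curve is the quantile–quantile plot. Under a slope bound and a growth condition on the noise penalty, the plot serves directly as the last injection term of an $n$-state differentiator. Homogeneous designs correspond to straight log–log plots and can be arbitrarily suboptimal otherwise.

The constants are not sharp, and the recursive gain selection is likely conservative. Open problems include sharp constants, the minimax error for $p<n/k$, and finite-dimensional designs for noise penalties that violate (17).
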